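# Stochastic $\mathcal L_p$ string stability at every transmission rate for radar-free platoons over homogeneous lossy networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a predecessor-following platoon in which the predecessor's position, velocity and desired acceleration arrive in one packet, at Poisson instants, and are held between receptions. Maass, Vargas, Peters and Yuz suggested that this configuration may need a better network than the one that transmits only the desired acceleration. We prove the opposite. If the network is statistically homogeneous along the platoon, then $\mathcal L_p$ string stability in expectation holds for every $2\le p<\infty$, every positive time headway and every positive reception rate, however strongly the links are correlated. For unequal, weakly dependent links, it holds if and only if the reception rates are bounded away from zero. A counterexample shows that equal rates alone are not sufficient. For independent identical links, we compute the exact mean-square gain of the signal that propagates along the platoon. The cost of this stability is an increase of the mean time gap by the mean age of the data, together with fluctuations at constant leader speed.

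**Index Terms:** Vehicle platooning, stochastic string stability, packet dropouts, martingales.

## I. Introduction

Cooperative adaptive cruise control (CACC) uses wireless data to keep short gaps without amplifying disturbances along a platoon. With ideal communication, the controller of [2] is string stable for every positive time headway $h$. With random packet losses, one expects a trade-off between the headway and the quality of the network.

This trade-off has been studied through averaged dynamics and headway bounds [4], [5], and under event-triggered communication [3]. Mean square stability of lossy platoons is treated in [6]. More recently, [7] gave sufficient conditions on the distribution of random delays under which each pair of vehicles has mean-square gain at most one.

The closest work is that of Maass, Vargas, Peters and Yuz [1]. They model the platoon as a stochastic hybrid system, with Poisson transmissions of rate $\lambda$ that succeed with probability $\alpha$, and consider two configurations. In $\mathcal H_1$, a radar supplies the relative position and velocity, and only the desired acceleration is transmitted. In $\mathcal H_2$, all three signals are transmitted. For each configuration they give a sufficient lower bound on $\alpha\lambda$, and they suggest that exposing more signals to losses may shrink the stability region.

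We ask whether $\mathcal H_2$ needs a minimum rate at all. The result of [1] for $\mathcal H_2$ does not decide any case, because its gain hypothesis cannot hold uniformly in the platoon length (Remark 1). Our contributions are as follows.

$(i)$ We show that $\mathcal H_2$ reduces exactly to a chain that transports a conserved scalar quantity and does not involve the drive-line dynamics.

$(ii)$ For homogeneous Poisson networks with arbitrary correlation between links, we bound every finite moment uniformly in the platoon length, at all positive headways and rates. Thus, for $2\le p<\infty$, the stability region of $\mathcal H_2$ in the setting of [1] is the whole quadrant $h>0$, $\alpha\lambda>0$. That of $\mathcal H_1$ is strictly smaller.

$(iii)$ For weakly dependent links with unequal rates, we give a necessary and sufficient condition and an exponential tail bound. We also construct a network whose links all have the same rate, but for which string stability fails.

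$(iv)$ We provide explicit gains, one of them exact. The moment bounds extend to heterogeneous non-linear drive-lines whose local loops are uniformly $\mathcal L_p$ stable.

Two ideas come from earlier work. For constant delays, it is known that string stability can be restored by letting the delay enlarge the actual gap [8], [9]. Random holding is different, since a single link then has mean-square gain above one (Remark 3). Also, our chain is a relative of the random average process [10]–[12], and the use of an adjoint process and its mass martingale is standard there and in [13, Ch. IX]. Those works concern spatially independent updates. The main technical step here is a bound on all moments of the martingale that needs no decay of spatial correlations.

**Notation:** $|\cdot|$ is the Euclidean norm and $|\cdot|_p$ is the $p$-norm of a vector. For a signal, $\|\cdot\|_{\mathcal L_p[0,t]}$ is the usual norm. For a random variable, $\|X\|_p:=(\mathbf E|X|^p)^{1/p}$. The $H_2$ norm of a transfer function is $\|\cdot\|_{H_2}$, the imaginary unit is $j$, and $\mathsf e_k$ is the $k$-th unit vector.

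## II. Problem setting

### A. Platoon description

As in [1], vehicle $i\in\{1,\dots,N\}$ obeys
$$\dot s_i=v_i,\qquad \dot v_i=a_i,\qquad \tau\dot a_i=-a_i+u_i. \tag{1}$$
Its spacing error is $\xi_i=s_{i-1}-s_i-hv_i-\text{const}$, and its state is $x_i:=(\xi_i,v_i,a_i,u_i)$. The first vehicle follows a deterministic reference $w:=(v_0,u_0)$, which it knows exactly.

Link $i$ carries $(s_i,v_i,u_i)$ to vehicle $i+1$, which holds the last received value $(\hat s_i,\hat v_i,\hat u_i)$. The network-induced errors are $e_{s_i}:=\hat s_i-s_i$, $e_{v_i}:=\hat v_i-v_i$ and $e_{u_i}:=\hat u_i-u_i$. They are zero for $i=0$. The controller is
$$h\dot u_i=-u_i+k_p(\xi_i+e_{s_{i-1}})+k_d(\dot\xi_i+e_{v_{i-1}})+u_{i-1}+e_{u_{i-1}}. \tag{2}$$
This is configuration $\mathcal H_2$. Configuration $\mathcal H_1$ is obtained by deleting $e_s$ and $e_v$ from (2).

Throughout, $h,\tau,k_p>0$ and $k_d>k_p\tau$. These are the network-free design conditions of [2], and they make
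$$D(s):=\tau s^3+s^2+k_ds+k_p$$
a Hurwitz polynomial. We collect the states in $\mathbf x$ and the errors in $\mathbf e$.

### B. String stability notion

**Definition 1.** The platoon is *$\mathcal L_p$ string stable in expectation* if there are $K,\gamma\ge0$ such that
$$\mathbf E\|x_i\|_{\mathcal L_p[0,t]}\le K|(\mathbf x(0),\mathbf e(0))|+\gamma\|w\|_{\mathcal L_p[0,t]} \tag{3}$$
for all $N\ge2$, $i\le N$, $t\ge0$, all initial conditions and all $w\in\mathcal L_p$. □

For $\mathbf e(0)=0$ this is [1, Definition 1], and our negative results use only that case. Our positive results give the moment estimate
$$\big(\mathbf E\|x_i\|^p_{\mathcal L_p[0,t]}\big)^{1/p}\le K|(\mathbf x(0),\mathbf e(0))|_p+\gamma\|w\|_{\mathcal L_p[0,t]}, \tag{4}$$
with the same quantifiers. For $p\ge2$, (4) implies (3).

To test (3), we use the *cruise experiment*: $w\equiv(1,0)$, $x_i(0)=(0,1,0,0)$ and $\mathbf e(0)=0$. By causality $w$ may be truncated at time $t$, so (3) implies
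$$\gamma\ge\limsup_{t\to\infty}t^{-1/p}\,\mathbf E\|x_i\|_{\mathcal L_p[0,t]}. \tag{5}$$

## III. Inter-vehicle wireless communication

### A. Reception instants

A lost packet changes nothing, so only receptions need to be modelled.

**Assumption 1.** For each $n$, the receptions on links $1,\dots,n$ are generated by independent Poisson processes of rates $\lambda_A\ge0$, indexed by the non-empty sets $A\subseteq\{1,\dots,n\}$. At a point of the process indexed by $A$, exactly the links in $A$ deliver a packet. The joint reception rates
$$C_{il}:=\sum_{A\ni i,l}\lambda_A$$
do not depend on $n$, and $\mu_i:=C_{ii}>0$. □

Thus link $i$ delivers at rate $\mu_i$, and its data have long-run mean age $1/\mu_i$. The matrix $C$ is positive semidefinite, since its finite sections equal $\sum_A\lambda_A\mathbf 1_A\mathbf 1_A^\top$.

### B. Dependence between links

We call the network *homogeneous* if $C_{il}$ depends only on $|i-l|$. We call it *weakly dependent* if $C\preceq\Lambda\operatorname{diag}(\mu_i)$ for some finite $\Lambda\ge1$. When all the $\mu_i$ coincide, we denote their value by $\mu$.

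**Example 1 (Sampled-data protocol of [1]).** All vehicles transmit together at rate $\lambda$, and all packets succeed together with probability $\alpha$. Then $C_{il}\equiv\alpha\lambda$, and the network is homogeneous.

**Example 2 (Correlated losses).** All vehicles transmit together at rate $\lambda$. At each transmission, the success indicators of the links are a fresh independent copy of a stationary binary sequence with mean $\alpha>0$. The network is homogeneous. The sequence may be independent, periodic or long-range correlated.

**Example 3 (Unequal links).** The links have independent clocks and losses, with parameters $\lambda_i$ and $\alpha_i$. Then $\mu_i=\alpha_i\lambda_i$ and $\Lambda=1$. More generally, if each link shares receptions with at most $k$ others, one can take $\Lambda=k+1$.

## IV. String stability: A general treatment

### A. Hybrid system formulation

Define
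$$\rho_i:=k_pv_i+k_da_i+\dot u_i,\qquad b_i:=-(k_pe_{s_i}+k_de_{v_i}+e_{u_i}),\qquad c_i:=h\rho_{i+1}.$$
Substituting $\dot\xi_{i+1}=v_i-v_{i+1}-ha_{i+1}$ in (2) gives, for $i\ge0$,
$$b_i+c_i=k_p(\xi_{i+1}+hv_{i+1})+k_d(v_i-v_{i+1})+u_i-u_{i+1}. \tag{6}$$
For $i\ge1$, the right-hand side is continuous and has derivative $\rho_i-\rho_{i+1}$. Moreover, $\dot b_i=\rho_i$ between receptions, and a reception resets $b_i$ to zero. Therefore, for $i\ge1$,
$$\begin{aligned}&\dot b_i=\rho_i,\qquad \dot c_i=-c_i/h,\qquad \rho_{i+1}=c_i/h &&\text{during flows},\\ &(b_i,c_i)^+=(0,\;b_i+c_i)&&\text{when link $i$ delivers}.\end{aligned} \tag{7}$$
In words, a quantity accumulates in $b_i$, moves to $c_i$ at a reception, and then drains into $b_{i+1}$.

The only input of (7) is $\rho_1$. By (6) with $i=0$, the variable $\zeta:=h\rho_1-k_dv_0-u_0$ is a linear function of $x_1$, and
$$h\dot\zeta=-\zeta+(hk_p-k_d)v_0-u_0. \tag{8}$$
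Hence $\rho_1$ is the deterministic output of a stable filter driven by $w$.

Each vehicle is driven by the chain through its local loop
$$\dot v_i=a_i,\qquad \tau\dot a_i=u_i-a_i,\qquad \dot u_i=\rho_i-k_pv_i-k_da_i. \tag{9}$$
This loop is exponentially stable, with transfer function $1/D$ from $\rho_i$ to $v_i$. It does not act back on (7). The spacing errors are recovered from (6).

The expectations, denoted by bars, satisfy the stable cascade
$$\dot{\bar b}_i=\bar\rho_i-\mu_i\bar b_i,\qquad \dot{\bar c}_i=\mu_i\bar b_i-\bar c_i/h. \tag{10}$$
In the cruise experiment $\rho_1\equiv k_p$. Hence (6), (9) and (10) give
$$\bar b_i(t)\to k_p/\mu_i,\qquad \bar v_i(t)\to1,\qquad \bar\xi_{i+1}(t)\to1/\mu_i. \tag{11}$$
The mean time gap across link $i$ is therefore $h+1/\mu_i$.

### B. String stability

Our main result places no restriction on the product of the rate and the headway.

**Theorem 1.** Consider $\mathcal H_2$ over a homogeneous network satisfying Assumption 1. For every $h>0$, $\mu>0$ and $p\in[1,\infty)$, estimate (4) holds. In particular, $\mathcal H_2$ is $\mathcal L_p$ string stable in expectation for every $p\in[2,\infty)$.

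**Proof:** See Appendices A and B. ∎

Homogeneity can be replaced by weak dependence.

**Theorem 2.** Consider $\mathcal H_2$ over a weakly dependent network satisfying Assumption 1, and let $\underline\mu:=\inf_i\mu_i$.

$(i)$ For each $h>0$ and $p\in[2,\infty)$, the platoon is $\mathcal L_p$ string stable in expectation if and only if $\underline\mu>0$.

$(ii)$ If $\underline\mu>0$, then (4) holds for all $p\in[1,\infty)$. Moreover, there is $K_0>0$, independent of $N$, $i$ and $t$, such that
$$\mathbb P\{|x_i(t)|\ge y\}\le2e^{-y/K_0},\qquad y\ge0,$$
whenever $|(\mathbf x(0),\mathbf e(0))|_\infty\le1$ and $\sup_t|w(t)|\le1$.

**Proof:** See Appendix C. ∎

Some hypothesis on the joint behaviour of the links is needed, even when the links are individually identical.

**Theorem 3.** Divide the links into consecutive groups of sizes
$$1;\quad 3,1;\quad 5,3,1;\quad 7,5,3,1;\quad\dots$$
Let the links in each group deliver together at the points of a Poisson process of rate $\mu$, with independent processes for different groups. Then, for every $h,\mu>0$ and $p\ge2$, $\mathcal H_2$ is not $\mathcal L_p$ string stable in expectation.

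**Proof:** See Appendix D. ∎

The derivation of (6)–(8) did not use the last equation in (1). This gives the following extension.

**Corollary 1.** Fix $p\in[1,\infty)$, and replace $\tau\dot a_i=u_i-a_i$ by causal drive-lines that may be non-linear and may differ between vehicles. Suppose the resulting local loops are well posed and satisfy
$$\|(v_i,a_i,u_i)\|_{\mathcal L_p[0,t]}\le K_{\rm loc}\big(|x_i(0)|+\|\rho_i\|_{\mathcal L_p[0,t]}\big), \tag{12}$$
with $K_{\rm loc}$ independent of $i$ and $t$. Then (4) holds for the networks of Theorem 1 and of Theorem 2$(ii)$.

**Proof:** The proofs of (4) use the drive-line only through (12); see Lemma 1. ∎

**Remark 1.** The result [1, Theorem 3] assumes an $N$-independent bound on the $H_\infty$ norm of a transfer matrix $Q$. The inputs of $Q$ include $w$, and its outputs include $\dot e_{s_i}=-v_i$ for all $i<N$. The constant input $w=(1,0)$ gives $v_i=1$ in steady state, so $|Q(0)|\ge\sqrt{N-1}$. That assumption is therefore never met. Theorem 1 establishes the conclusion without it and without the rate condition. □

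**Remark 2.** The value $p=\infty$ must be excluded. In the cruise experiment, $b_1$ is $k_p$ times the age of the data, which is almost surely unbounded. Since $c_1\ge0$ and $x_1$ is constant, (6) shows that $x_2$ is almost surely unbounded. □

## V. Explicit gains and comparison with the radar-based platoon

Start (7) from rest. Let $\gamma_p^*$ be the least constant such that
$$\big(\mathbf E\|\rho_i\|_{\mathcal L_p}^p\big)^{1/p}\le\gamma_p^*\|\rho_1\|_{\mathcal L_p}$$
for all $i$ and all deterministic $\rho_1\in\mathcal L_p$.

**Theorem 4.** Let $p\in[1,\infty)$.

$(i)$ For the network of Example 1,
$$\gamma_p^*\le1+\frac{2p}{\alpha\lambda h}.$$

$(ii)$ For a weakly dependent network with $\underline\mu>0$,
$$\gamma_p^*\le2\max\Big\{1,\frac1{\underline\mu h}\Big\}+36\Lambda p\,\frac{1+\underline\mu h}{(\underline\mu h)^2}.$$

$(iii)$ For independent links of equal rate $\mu$,
$$\gamma_2^*=\sqrt{1+\frac1{(\mu h)^2}}.$$

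**Proof:** See Appendix E. ∎

**Remark 3.** By the proof of $(iii)$, a single link has squared gain $1+[\mu h(1+\mu h)]^{-1}>1$. Multiplying link gains therefore gives only a bound that grows exponentially with $N$. A pairwise criterion such as that of [7], applied to $\rho_i$, fails at every rate. □

For comparison, the usual argument based on the mean dynamics shows that $\mathcal H_1$ does need a minimum headway.

**Proposition 1.** Suppose Assumption 1 holds with $\mu_i\equiv\mu$, and let $k_0:=k_d-k_p\tau$. If $\mathcal H_1$ is $\mathcal L_p$ string stable in expectation for some $p$, then
$$h^2\ge\frac{2\mu k_0+k_p+k_d^2-k_0^2}{k_0^2(\mu^2+k_p)}. \tag{13}$$

**Proof:** See Appendix F. ∎

As $\mu\to\infty$, (13) forces a time gap of order at least $\mu^{-1/2}$. With the same controller gains and a homogeneous network, $\mathcal H_2$ is string stable at every mean time gap above $\mu^{-1}$.

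## VI. Numerical example

We evaluate the formulas above for the parameters used in [1], namely $k_p=0.2$, $k_d=0.7$, $\tau=0.1$ and $\alpha=0.5$.

For $\lambda=10$, condition (13) requires $h>0.77$ s in $\mathcal H_1$. At $h=0.3$ s, $\mathcal H_2$ is string stable with a mean time gap of $0.5$ s. Theorem 4 gives $\gamma_2^*\le3.67$ for the network of Example 1, and $\gamma_2^*\approx1.20$ for independent links.

For $\lambda=1$, condition (13) requires $h>2.08$ s. This proves the instability of $\mathcal H_1$ at $h=1.8$ s that was observed by simulation in [1]. With the same parameters $\mathcal H_2$ is string stable, but its mean time gap is $3.8$ s. A slow network thus costs road space, even though it does not destroy scalability.

## VII. Conclusion

Holding the predecessor's position, velocity and desired acceleration together turns the platoon into a conservative transport chain. Over homogeneous Poisson networks, this gives $\mathcal L_p$ string stability in expectation for all $2\le p<\infty$, at every positive headway and rate. These results concern scalability and do not guarantee comfort or collision avoidance. In particular, the followers fluctuate even at constant leader speed. We have not treated losses that are correlated in time, transmission delays, or a common clock with unequal success probabilities. An exact description of the admissible matrices $C$ also remains open.

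## Appendix

### A. The adjoint chain

Fix $n$ and write (7) for $z:=(b_1,c_1,\dots,b_n,c_n)$, with transition matrix $\Phi(t,t')$. Transposing its flow and jump matrices gives a process $f=(\beta_1,\chi_1,\dots,\beta_n,\chi_n)$ that satisfies
$$\dot\beta_i=0,\qquad h\dot\chi_i=\beta_{i+1}-\chi_i,\qquad \beta_i^+=\chi_i\ \text{ when link $i$ delivers}.$$
We set $\beta_{n+1}=\chi_0=0$, and take $f(0)=\mathsf e_k$ with $k\in\{2n-1,2n\}$. Let $\mathcal G$ denote the generator.

For fixed $t$, the process $t'\mapsto\Phi(t,t-t')^\top\mathsf e_k$ solves these equations with the receptions in $[0,t]$ reversed in time. Reversal preserves their law. Hence, for each $t$,
$$z_k(t)\overset{\rm law}{=}f(t)^\top z(0)+\int_0^t\beta_1(t')\rho_1(t-t')\,dt'. \tag{14}$$

Define the successive differences
$$g_i:=\chi_i-\beta_i\quad(1\le i\le n),\qquad \delta_i:=\beta_i-\chi_{i-1}\quad(1\le i\le n+1).$$
During flows, $\delta_1=\beta_1$ is constant and $h\dot\delta_i=-\delta_i$ for $i\ge2$. When link $i$ delivers, both $\beta_i$ and $\delta_i$ increase by $g_i$.

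Whenever an entry of $(0,f,0)$ changes, it moves towards its right neighbour while both its neighbours stay fixed. Such a move preserves the interval $[0,1]$ and does not increase the total variation. Thus
$$0\le\beta_i,\chi_i\le1,\qquad \sum_i|g_i|+\sum_i|\delta_i|\le2. \tag{15}$$

Set
$$S:=\sum_{i=1}^n\Big(h\chi_i+\frac{\beta_i}{\mu_i}\Big),\qquad M_t:=S(t)+\int_0^t\beta_1.$$
During flows, $\dot M=\sum_i\delta_i=-\sum_ig_i$. A reception on $A$ adds $\sum_{i\in A}g_i/\mu_i$, so the jumps contribute $\sum_ig_i$ to the drift. Hence $M$ is a non-negative martingale, with
$$M_0\le m_0:=\max\{h,1/\underline\mu\},\qquad|\Delta M|\le\frac2{\underline\mu},\qquad \frac{d\langle M\rangle}{dt}=\sum_{i,l}\frac{C_{il}\,g_ig_l}{\mu_i\mu_l}. \tag{16}$$
Here $\langle M\rangle$ is the predictable quadratic variation. Write $M_T^*:=\sup_{t\le T}M_t$ and $M^*:=\sup_tM_t$. The same construction applies to any segment of consecutive links.

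**Lemma 1.** Let $p\in[1,\infty)$. Suppose $\|M^*\|_p\le m_p$ for every segment and both choices of $k$. Then (4) holds, and $\gamma_p^*\le m_p/h$.

**Proof:** The components $(\beta_l,\dots,\chi_n)$ form the adjoint chain of the segment $l,\dots,n$. Hence $\|\int_0^\infty\beta_l\|_p\le m_p$ for every $l$. Integrating the equation for $\chi_l$ gives $\int_0^\infty\chi_l\le h+\int_0^\infty\beta_{l+1}$. So every component of $f$ satisfies $\|\int_0^\infty f_l\|_p\le h+m_p$. Also, $|f(t)|_1\le2+2M^*/h$ by (15).

By Jensen's inequality,
$$|f^\top z(0)|^p\le|f|_1^{p-1}\sum_lf_l\,|z_l(0)|^p.$$
Integrating in time and applying Hölder's inequality, we obtain
$$\mathbf E\int_0^\infty|f^\top z(0)|^p\,dt\le K_1^p|z(0)|_p^p,\qquad K_1^p:=(2+2m_p/h)^{p-1}(h+m_p).$$
By Young's inequality, the convolution in (14) has $\mathcal L_p[0,t]$ norm at most $M^*\|\rho_1\|_{\mathcal L_p[0,t]}$. The quantity $\mathbf E\|z_k\|^p_{\mathcal L_p[0,t]}$ depends only on the one-time laws of $z_k$, so
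$$\big(\mathbf E\|z_k\|^p_{\mathcal L_p[0,t]}\big)^{1/p}\le K_1|z(0)|_p+m_p\|\rho_1\|_{\mathcal L_p[0,t]}.$$
This bounds $b_n$ and $c_n=h\rho_{n+1}$ uniformly in $n$. Since $m_p\ge h$, it also gives $\gamma_p^*\le m_p/h$.

By (6), $|z(0)|_p$ is at most a fixed multiple of $|(\mathbf x(0),\mathbf e(0))|_p$. Finally, (8) bounds $\rho_1$, inequality (12) bounds $(v_i,a_i,u_i)$, and (6) bounds $\xi_i$. For the linear drive-line, (12) holds because (9) is exponentially stable. ∎

### B. Proof of Theorem 1

We use two classical inequalities [14], [15].

* **Garsia's lemma.** Let $a$ be a continuous, adapted, increasing process with $a_0=0$, and let $Y\ge0$. Suppose $\mathbf E[a_T-a_\varsigma\mid\mathcal F_\varsigma]\le\mathbf E[Y\mid\mathcal F_\varsigma]$ for all stopping times $\varsigma\le T$. Then $\|a_T\|_q\le q\|Y\|_q$ for $q\ge1$.
* **Burkholder–Rosenthal inequality.** For $p\ge2$, there is a constant $\mathsf c_p$ such that every square-integrable martingale satisfies
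$$\big\|\sup_{t\le T}|M_t-M_0|\big\|_p\le\mathsf c_p\Big(\|\langle M\rangle_T\|_{p/2}^{1/2}+\big\|\sup_{t\le T}|\Delta M_t|\big\|_p\Big).$$

The plan is to bound $\langle M\rangle$ by a subquadratic function of $M^*$.

*Step 1: Fourier variables.* By Herglotz's theorem,
$$C_{il}=\mu\int e^{j(i-l)\theta}\sigma(d\theta)$$
for a probability measure $\sigma$ on the circle, the same for all segments. Write $\tilde g(\theta):=\sum_ig_ie^{ji\theta}$, and define $\tilde\beta,\tilde\chi,\tilde\delta$ in the same way. Then
$$\tilde\chi=\tilde\beta+\tilde g,\qquad\tilde\beta=\tilde\delta+e^{j\theta}\tilde\chi,\qquad|\tilde g|+|\tilde\delta|\le2. \tag{17}$$
During flows,
$$h\dot{\tilde\chi}=e^{-j\theta}\tilde\delta-\beta_1,\qquad h\dot{\tilde\delta}=-\tilde\delta+\beta_1e^{j\theta}.$$
A reception on $A$ adds $J_A:=\sum_{i\in A}g_ie^{ji\theta}$ to both $\tilde\beta$ and $\tilde\delta$. We have
$$\sum_A\lambda_AJ_A=\mu\tilde g,\qquad\sum_A\lambda_A|J_A|^2=\mu R(\theta),\qquad R(\theta):=\int|\tilde g(\theta+\vartheta)|^2\sigma(d\vartheta).$$
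By (16), $d\langle M\rangle/dt=R(0)/\mu$.

*Step 2: Dissipation at each frequency.* Using (17), we compute
$$\begin{aligned}\mathcal G\big(h|\tilde\chi|^2\big)&=|\tilde\beta|^2-|\tilde\chi|^2-|\tilde\delta|^2-2\beta_1\operatorname{Re}\tilde\chi,\\ \mathcal G\big(|\tilde\beta|^2/\mu\big)&=|\tilde\chi|^2-|\tilde\beta|^2-|\tilde g|^2+R,\\ \mathcal G\big(|\tilde\delta|^2/\mu\big)&=-\tfrac2{\mu h}|\tilde\delta|^2+\tfrac{2\beta_1}{\mu h}\operatorname{Re}(e^{-j\theta}\tilde\delta)+2\operatorname{Re}(\overline{\tilde\delta}\,\tilde g)+R.\end{aligned}$$
Define
$$\epsilon:=\frac{\mu h}{2(1+\mu h)},\qquad r:=\frac{1-\epsilon}{1-\epsilon/2}\in(0,1),\qquad U_\theta:=h|\tilde\chi|^2+\frac{|\tilde\beta|^2-\epsilon|\tilde\delta|^2}\mu.$$
The choice of $\epsilon$ gives $1-2\epsilon/(\mu h)=2\epsilon$. Moreover,
$$-2|\tilde\delta|^2-2\operatorname{Re}(\overline{\tilde\delta}\,\tilde g)\le|\tilde g|^2/2.$$
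Combining these facts with $|\tilde\delta|\le2$, we obtain
$$\mathcal GU_\theta\le-(1-\epsilon/2)\big(|\tilde g|^2-rR\big)+2\beta_1(1-\operatorname{Re}\tilde\chi). \tag{18}$$

*Step 3: The zero frequency.* For $\theta\ne0$, put
$$V_\theta:=U_\theta,\qquad\phi_\theta(y):=\min\{y/h,\ 2/|1-e^{j\theta}|\}.$$
Since $(1-e^{j\theta})\tilde\chi=\tilde g+\tilde\delta$ and $h\sum_i\chi_i\le M$, we have $|\tilde\chi|\le\phi_\theta(M)$.

At $\theta=0$, the function $U_0$ grows quadratically with $S$, and we subtract this part. Put $\bar h:=h+1/\mu$, $\phi_0:=0$ and
$$V_0:=U_0-\frac{S^2}{\bar h}=\frac h{\mu\bar h}\,\tilde g(0)^2-\frac\epsilon\mu\,\tilde\delta(0)^2.$$
This is bounded, by (17). Since $\mathcal GS=-\beta_1$, we have $\mathcal GS^2\ge-2\beta_1S$. In addition,
$$|S/\bar h-\tilde\chi(0)|=|\tilde g(0)|/(\mu\bar h)\le2.$$
Together with (18), these facts give, for every $\theta$ including zero,
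$$\begin{aligned}|V_\theta|&\le K_2\big(1+\phi_\theta(M)^2\big),\\ \mathcal GV_\theta&\le-(1-\epsilon/2)\big(|\tilde g|^2-rR\big)+\beta_1\big(6+2\phi_\theta(M)\big),\end{aligned} \tag{19}$$
where $K_2$ depends only on $h$ and $\mu$.

*Step 4: Integration over frequencies.* Let $\sigma^{*k}$ denote the convolution powers of $\sigma$, and set
$$\kappa:=\sum_{k\ge1}r^{k-1}\sigma^{*k}.$$
This is a finite measure, and $\kappa-r\,\kappa*\sigma=\sigma$. Consequently,
$$\int\big(|\tilde g|^2-rR\big)\,d\kappa=\int|\tilde g|^2d\sigma=R(0).$$
Apply Dynkin's formula to the quadratic form $\int V_\theta\,\kappa(d\theta)$, between a stopping time $\varsigma\le T$ and $T$. Use (19), the bound $\phi_\theta(y)^2\le y\phi_\theta(y)/h$, and $\int_0^T\beta_1\le M_T^*$. This yields
$$\mathbf E\big[\langle M\rangle_T-\langle M\rangle_\varsigma\mid\mathcal F_\varsigma\big]\le\mathbf E\big[\psi(M_T^*)\mid\mathcal F_\varsigma\big],$$
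where
$$\psi(y):=K_3(1+y)\int\big(1+\phi_\theta(y)\big)\kappa(d\theta)$$
and $K_3$ depends only on $h$ and $\mu$.

For each $\theta$, the ratio $\phi_\theta(y)/y$ is at most $1/h$ and tends to zero as $y\to\infty$. By dominated convergence, $\psi(y)=o(y^2)$. So for every $\eta>0$ there is $K_\eta$, independent of the segment and of $T$, such that $\psi(y)\le\eta y^2+K_\eta$.

*Step 5: Moment bound.* Let $p\ge2$ and $X:=\|M_T^*\|_p$. This is finite because $M_T^*\le n\bar h+T$. Garsia's lemma with $q=p/2$, the Burkholder–Rosenthal inequality and (16) give
$$X\le m_0+\frac{2\mathsf c_p}\mu+\mathsf c_p\sqrt{\frac p2\big(\eta X^2+K_\eta\big)}.$$
Choose $\eta$ so that $\mathsf c_p\sqrt{p\eta/2}=1/2$. Then
$$X\le2m_0+4\mathsf c_p/\mu+\mathsf c_p\sqrt{2pK_\eta}.$$
Letting $T\to\infty$ bounds $\|M^*\|_p$ uniformly over segments. For $p<2$, we use $\|M^*\|_p\le\|M^*\|_2$. Lemma 1 completes the proof. ∎

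### C. Proof of Theorem 2

By (5), (11) and Jensen's inequality, (3) requires $\gamma\ge1/\mu_i$ for every $i$. This proves necessity.

Suppose now that $\underline\mu>0$. Every segment satisfies the hypotheses with the same $\Lambda$ and $\underline\mu$. Put
$$\epsilon:=\frac{\underline\mu h}{2(1+\underline\mu h)},\qquad U:=\sum_{i=1}^n\Big(h\chi_i^2+\frac{\beta_i^2-\epsilon\delta_i^2}{\mu_i}\Big).$$
We have $U\ge0$, because $\delta_i^2\le\beta_i^2+\chi_{i-1}^2$, $\epsilon\le1$ and $\epsilon/\mu_i\le h$. Direct computation gives
$$\mathcal G\sum_{i=1}^n\Big(h\chi_i^2+\frac{\beta_i^2}{\mu_i}\Big)=-\sum_{i=1}^{n+1}\delta_i^2,\qquad\mathcal G\frac{\delta_i^2}{\mu_i}\ge-\frac{2\delta_i^2}{\underline\mu h}+2\delta_ig_i+g_i^2.$$
It follows that
$$\mathcal GU\le-\epsilon\sum_{i=1}^n(2\delta_i^2+2\delta_ig_i+g_i^2)\le-\frac\epsilon2|g|^2.$$

Let $Y:=M+U$, so that $Y\ge M$ and $Y_0\le2m_0$. A reception on $A$ changes $Y$ by $\sum_{i\in A}\Delta_i$, where
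$$\Delta_i=\frac{g_i}{\mu_i}\big[1+(1-\epsilon)(\beta_i+\chi_i)+2\epsilon\chi_{i-1}\big].$$
By (15), $|\Delta_i|\le3|g_i|/\mu_i$, so the jumps of $Y$ have size at most $6/\underline\mu$. By weak dependence,
$$\sum_A\lambda_A\Big(\sum_{i\in A}\Delta_i\Big)^2=\sum_{i,l}C_{il}\Delta_i\Delta_l\le\frac{9\Lambda}{\underline\mu}|g|^2.$$
Set $\ell:=18\Lambda/(\epsilon\underline\mu)$, which is at least $6/\underline\mu$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathcal Ge^{Y/\ell}\le\frac{e^{Y/\ell}}\ell\Big(-\frac\epsilon2+\frac{9\Lambda}{\underline\mu\ell}\Big)|g|^2=0.$$
The maximal inequality for non-negative supermartingales now gives
$$\mathbb P\{M^*\ge2m_0+y\}\le e^{-y/\ell}. \tag{20}$$
An exponential variable of mean one has $\|\cdot\|_p\le p$. Hence Lemma 1 applies with
$$m_p=2m_0+p\ell, \tag{21}$$
and (4) follows.

For the tail bound, note that $\rho_1$ and $|z(0)|_\infty$ are uniformly bounded, by (8) and (6). By (14), $|b_n(t)|$ and $|c_n(t)|$ are stochastically dominated by a fixed multiple of $1+M^*$. By (20), they are therefore uniformly bounded in the Orlicz norm
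$$X\mapsto\inf\{K>0:\mathbf Ee^{|X|/K}\le2\}.$$
The impulse responses of (9) are integrable. The triangle inequality for this norm, together with (6), thus gives a uniform bound for $x_i(t)$. Markov's inequality finishes the proof. ∎

### D. Proof of Theorem 3

We start with a representation that is valid whenever $\mu_i\equiv\mu$. Let $P_i$ count the receptions on link $i$, and define the martingale $W_i$ by $dW_i=b_i(t^-)(dP_i-\mu\,dt)$. Then (7) reads
$$db_i=(\rho_i-\mu b_i)\,dt-dW_i,\qquad dc_i=(\mu b_i-c_i/h)\,dt+dW_i.$$
In transfer function notation, and up to deterministic terms due to the initial state,
$$b_i=\frac{\rho_i-\dot W_i}{s+\mu},\qquad\rho_{i+1}=\Gamma\Big(\rho_i+\frac s\mu\dot W_i\Big),\qquad\Gamma(s):=\frac\mu{(s+\mu)(hs+1)}. \tag{22}$$
Each transfer function acting on $\dot W_i$ is strictly proper and stands for a stochastic convolution.

Fix $m\ge2$, and let $n$ be the last link of the run with group sizes $2m-1,\dots,3,1$. The groups in this run are
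$$A_k:=\{i:\ k^2\le n-i<(k+1)^2\},\qquad0\le k<m.$$
Perform the cruise experiment. Let $\varphi_i$ be the impulse response of $s\Gamma^{n-i+1}/(\mu D)$. By (22),
$$v_{n+1}(t)-\bar v_{n+1}(t)=\sum_{i\le n}\int_0^t\varphi_i(t-t')\,dW_i(t').$$
Martingales belonging to different groups are orthogonal. The Itô isometry and Jensen's inequality give
$$\mathbf Ev_{n+1}(t)^2\ge\mu\sum_{k<m}\int_0^t\Big(\sum_{i\in A_k}\varphi_i(t')\,\bar b_i(t-t')\Big)^2dt'.$$
By (11) and Fatou's lemma,
$$\liminf_{t\to\infty}\mathbf Ev_{n+1}(t)^2\ge\frac{k_p^2}\mu\sum_{k<m}\|F_k\|_{H_2}^2, \tag{23}$$
where $F_k$ is the Laplace transform of $\sum_{i\in A_k}\varphi_i$. Summing the geometric series and using $\Gamma^{-1}-1=s(1+\mu h+hs)/\mu$, we find
$$F_k=\frac{\Gamma^{k^2}(1-\Gamma^{2k+1})}{(1+\mu h+hs)\,D}.$$
At $s=jy/k$ and as $k\to\infty$,
$$|\Gamma|^{2k^2}\to e^{-(h^2+\mu^{-2})y^2},\qquad\Gamma^{2k+1}\to e^{-2j(h+1/\mu)y}.$$
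The substitution $\omega=y/k$ and Fatou's lemma give $\liminf_kk\|F_k\|_{H_2}^2>0$. So the right-hand side of (23) tends to infinity with $m$.

It remains to pass from second moments to the expectation in (3). The entries of $\Phi(t,t')$ lie in $[0,1]$, and their means decay exponentially in $t-t'$ by (10). For fixed $n$, they therefore decay exponentially in mean square. Extend the Poisson processes to all real times and define
$$z^\infty(t):=k_p\int_{-\infty}^t\Phi(t,t')\mathsf e_1\,dt'.$$
Let $v^\infty$ be the result of filtering $c_n^\infty/h$ by $1/D$. This process is stationary and square integrable, and $v_{n+1}(t)-v^\infty(t)\to0$ in mean square. It is ergodic, being a function of the time-shifted Poisson processes. The $L^1$ ergodic theorem then gives
$$\lim_{t\to\infty}t^{-1/2}\,\mathbf E\|v_{n+1}\|_{\mathcal L_2[0,t]}=\|v^\infty(0)\|_2=\lim_{t\to\infty}\|v_{n+1}(t)\|_2.$$
For $p\ge2$, we have $t^{-1/p}\|\cdot\|_{\mathcal L_p[0,t]}\ge t^{-1/2}\|\cdot\|_{\mathcal L_2[0,t]}$. By (5), $\gamma^2$ must be at least the right-hand side of (23) for every $m$, which is impossible. ∎

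### E. Proof of Theorem 4

$(i)$ Start the adjoint chain with $\chi_n=1$. Let $t_1<t_2<\cdots$ be the reception instants, and let $T_k:=t_{k+1}-t_k$. Before $t_1$ we have $\beta=0$, and just after each reception we have $\beta=\chi$. Hence $\sum_i\chi_i$ decreases on $[t_k,t_{k+1}]$ by
$$\pi_k:=\beta_1(t_k^+)\big(1-e^{-T_k/h}\big),$$
so that $\sum_k\pi_k\le1$. Since $T/(1-e^{-T/h})\le h+T$, Jensen's inequality gives
$$\Big(\int_0^\infty\beta_1\Big)^p\le\sum_k\pi_k(h+T_k)^p.$$
The variable $T_k$ is exponential with rate $\mu=\alpha\lambda$ and is independent of $\beta_1(t_k^+)$. So the expectation of the right-hand side is at most $\mathbf E(h+T')^p$, where $T'$ has density proportional to $e^{-\mu t}(1-e^{-t/h})$.

This is the law of a sum of independent exponential variables with rates $\mu$ and $\mu+1/h$. Thus $\|\int_0^\infty\beta_1\|_p\le h+2p/\mu$. The claim follows from (14), Young's inequality and $\rho_{n+1}=c_n/h$.

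$(ii)$ Combine Lemma 1 with (21).

$(iii)$ Let $\|\rho_1\|_{\mathcal L_2}=1$ and $B_i:=\mathbf E\|b_i\|_{\mathcal L_2}^2$, which is finite by Appendices A and C. The martingales $W_i$ are orthogonal, and $\mathbf E\langle W_i\rangle_\infty=\mu B_i$. From (22) and the Itô isometry,
$$\begin{aligned}B_i&=\Big\|\frac{\Gamma^{i-1}}{s+\mu}\rho_1\Big\|_{\mathcal L_2}^2+\sum_{k=1}^{i-1}\frac{B_{i-k}}\mu\Big\|\frac{s\Gamma^k}{s+\mu}\Big\|_{H_2}^2+\frac{B_i}2,\\ \mathbf E\|\rho_i\|_{\mathcal L_2}^2&=\|\Gamma^{i-1}\rho_1\|_{\mathcal L_2}^2+\sum_{k=1}^{i-1}\frac{B_{i-k}}\mu\|s\Gamma^k\|_{H_2}^2.\end{aligned} \tag{24}$$
The first terms on the right are at most $\mu^{-2}$ and $1$, respectively. For any finite set of indices, these values are approached simultaneously as the spectrum of $\rho_1$ concentrates at zero. All coefficients are non-negative. Hence the supremum over inputs is obtained by substituting these two values in (24).

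With $\varpi:=\sqrt{\mu^2+h^{-2}}$, we have
$$\sum_{k\ge1}\omega^2|\Gamma(j\omega)|^{2k}=\frac{\mu^2/h^2}{\omega^2+\varpi^2},\qquad\omega\neq0.$$
Integrating over $\omega$ gives
$$\frac1\mu\sum_{k\ge1}\Big\|\frac{s\Gamma^k}{s+\mu}\Big\|_{H_2}^2=\frac{\varpi-\mu}{2\varpi},\qquad\frac1\mu\sum_{k\ge1}\|s\Gamma^k\|_{H_2}^2=\frac\mu{2h^2\varpi}.$$
After the substitution, the first line of (24) is a renewal equation with constant forcing $2\mu^{-2}$ and kernel mass $1-\mu/\varpi<1$. Its solution increases to $2\varpi/\mu^3$. The second line then increases to $1+(\mu h)^{-2}$.

For $i=2$, the second line equals $1+[\mu h(1+\mu h)]^{-1}$, which is the value quoted in Remark 3. ∎

### F. Proof of Proposition 1

For $\mathcal H_1$ started from rest and $i\ge1$, equations (1) and (2) give
$$D\xi_{i+1}=-e_{u_i},\qquad(hs+1)u_{i+1}=u_i+e_{u_i}+(k_p+k_ds)\xi_{i+1}.$$
In addition, $\bar e_{u_i}=-s\bar u_i/(s+\mu)$. Hence $\bar u_{i+1}=\Gamma_1\bar u_i$, where
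$$\Gamma_1(s)=\frac1{hs+1}\Big(1-\frac{s^3(\tau s+1)}{(s+\mu)D(s)}\Big).$$
The $\mathcal L_p$ gain of a stable scalar linear system is at least the modulus of its frequency response. The response from $u_0$ to $u_1$ does not vanish at $\omega=\sqrt{k_p}$. So (3) and Jensen's inequality imply $|\Gamma_1(j\omega)|\le1$ at this frequency. There $D(j\omega)=j\omega k_0$, and
$$\Gamma_1(j\omega)=\frac{\mu+k_p/k_0+j\omega k_d/k_0}{(1+jh\omega)(\mu+j\omega)}.$$
Squaring the modulus and rearranging gives (13). ∎
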